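# A short proof that cross validation finds the Oracle rank in factor models with dependent observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** McKennan (2020) proved that the cross validation procedure CBCV+ consistently estimates the Oracle rank of a factor model with correlated samples, even when factors of bounded strength coexist with pervasive ones. His proof expands the sample eigenvectors, one group of eigenvalues at a time. I give a short, self-contained proof that uses no eigenvector perturbation theory. It rests on a deterministic lower bound for the leave-one-out loss and on the inequalities that define the estimators as optimizers. One argument handles both the Oracle rank and its estimator, and it requires less separation between the signal strengths and the noise level than the original theorem.

## 1 Introduction

A factor analysis begins with a choice of the number of factors. This choice is hardest when the samples are correlated and the factors differ greatly in strength, as is common in genomic data.

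Consider $p$ units measured in $n\ll p$ samples, with data matrix

$$Y=LC^{\mathsf T}+E,\qquad L\in\mathbb R^{p\times K},\quad C\in\mathbb R^{n\times K}.\tag{1}$$

The entries within a row of $E$ may be correlated. The factors have strengths $\gamma_1\ge\dots\ge\gamma_K$, on a scale where the noise level $\delta^2$ has order one and a pervasive factor has strength of order $n$.

Earlier work falls roughly into two groups. The first requires all strengths to diverge. It includes the information criteria of Bai and Ng [1], the double cross validation of Zeng, Xia and Zhang [2], and the theory for correlated bi-cross validation of McKennan and Nicolae [3]. The second, represented by Owen and Wang [4], admits weak factors but takes the noise to be independent across samples.

McKennan [5] removed both restrictions. His Theorem 1 says that the rank minimizing a generalization error, called the Oracle rank, and its cross validation estimate both count the factors with $\gamma_r>\delta^2$. His later theorems take this rank as known. To my knowledge, [5] contains the only proof of this result. That proof groups the eigenvalues and expands each group's eigenvectors by successive deflation. It then imports a likelihood analysis from [3], and controls the pieces of the loss with tail bounds that are uniform in the candidate rank.

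The purpose of this work is to prove the theorem without those tools. After centering and scaling, both criteria are compared with

$$k\longmapsto k+\sum_{r>k}\gamma_r/\delta^2 .\tag{2}$$

A lower bound is needed at every $k$, but an upper bound only at the minimizer of (2). Three observations supply these bounds.

(a) The leave-one-out loss is at least the residual sum of squares plus a penalty linear in $k$, whatever the leverage scores are.

(b) Once $k$ principal components are removed, the remaining signal is bounded by the $(k+1)$th sample eigenvalue. This crude fact suffices to estimate the noise covariance.

(c) Sample principal components fit the sample at least as well as population ones. This bounds the bias without locating any eigenvector.

These ideas have precedents. The leave-one-out formula behind (a) is that of Allen's PRESS [6], whose kinship with Mallows' $C_p$ [7] is classical; see [8]. Zeng, Xia and Zhang [2] extract such a penalty by Taylor expansion over a bounded range of ranks, where I use a one-sided inequality valid at all ranks. Observation (c) is the basic inequality of empirical risk minimization, used for principal components in [9, Section 2.2]. The role of the determinant normalization was identified in [3]. What is new is the way these combine with (b) to replace the perturbation analysis.

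Sections 2–4 recall the setting of [5], and Section 5 states the theorem. The complete proof is in the Supplementary Material and assumes no result of [3] or [5].

## 2 Notation and a model for the data

### 2.1 Notation

I write $[n]=\{1,\dots,n\}$. For a matrix $A$, the symbols $A_{g*}$, $\|A\|$, $\|A\|_F$, $|A|$ and $A^\dagger$ denote its $g$th row (as a column vector), operator norm, Frobenius norm, determinant and pseudoinverse. If $A$ is symmetric, $\Lambda_r(A)$ is its $r$th largest eigenvalue. All projections are orthogonal, and $P^\perp=I_n-P$.

### 2.2 The model for the data

In (1), $L$ is non-random and $C$ is independent of $E$. Symmetric $n\times n$ matrices $B_1,\dots,B_b$ and a convex polyhedral cone $\Theta\subseteq\mathbb R^b$ are given. Put $V(\theta)=\sum_j\theta_jB_j$. Row $E_{g*}$ has mean zero and covariance $V_g=V(v_g)$, with $v_g\in\Theta$. Define

$$\bar V=p^{-1}\sum_gV_g,\qquad \delta^2=|\bar V|^{1/n},\qquad M=\{n^{-1}\operatorname{Tr}(B_iB_j)\}_{i,j\in[b]},$$

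$$\hat\Psi_n=\delta^2n^{-1}C^{\mathsf T}\bar V^{-1}C,\qquad \Psi_n=\mathbb E(\hat\Psi_n).$$

The strengths $\gamma_1\ge\dots\ge\gamma_K>0$ are the non-zero eigenvalues of $np^{-1}L\Psi_nL^{\mathsf T}$. Set $\gamma_0=\infty$ and $\gamma_r=0$ for $r>K$.

## 3 Estimation when the rank is given

For $R$ with orthonormal columns, define the restricted likelihood criterion

$$\ell_R(V;S)=\log|R^{\mathsf T}VR|+\operatorname{Tr}\{S\,\Omega_R(V)\},\qquad \Omega_R(V)=R(R^{\mathsf T}VR)^{-1}R^{\mathsf T}.$$

**Algorithm 1** (FALCO [5]). Let $S=p^{-1}Y^{\mathsf T}Y$ and $\alpha\in(0,1)$.

(a) Let $\hat V$ minimize $\ell_{I_n}(\,\cdot\,;S)$ over $V(\Theta)$. Record $\hat V_0=\hat V$, with no fitted factors.

(b) At stage $k=1,2,\dots$, run the following three steps twice, and then run (i) once more.

- (i) Let $H$ maximize $\operatorname{Tr}\{\hat V^{-1}S\hat V^{-1}(H\hat V^{-1}H)^\dagger\}$ over projections of rank $k$.
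- (ii) Put $\hat M_{ij}=n^{-1}\operatorname{Tr}(H^\perp B_iH^\perp B_j)$. If $\Lambda_b(\hat M)\le\alpha\Lambda_b(M)$, jump to (c).
- (iii) With $RR^{\mathsf T}=H^\perp$, replace $\hat V$ by a minimizer of $\ell_R(\,\cdot\,;S)$ over $V(\Theta)$.

(c) End stage $k$ by recording $\hat V_k=\hat V$, a basis $\hat C_k$ of $\operatorname{im}(H)$, and $\hat L_k=Y\hat V_k^{-1}\hat C_k(\hat C_k^{\mathsf T}\hat V_k^{-1}\hat C_k)^{-1}$.

The algorithm in [5] also selects a particular basis $\hat C_k$. Neither criterion below depends on that choice.

## 4 Defining and estimating the Oracle rank

### 4.1 Defining the Oracle rank

Let $\tilde E$ be a copy of $E$ independent of $(C,E)$. The Oracle rank $K^{(\mathrm o)}$ is the minimizer over $0\le k\le n\wedge p$ of

$$\mathcal R(k)=|\hat V_k|^{1/n}\,\mathbb E\Big\{\big\|(LC^{\mathsf T}+\tilde E-\hat L_k\hat C_k^{\mathsf T})\hat V_k^{-1/2}\big\|_F^2\ \Big|\ C,E\Big\}.$$

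### 4.2 Estimating the Oracle rank

**Algorithm 2** (CBCV+ [5]). Let $K_{\max}=\lceil\eta(n\wedge p)\rceil$. Independently of the data and of each other, draw a uniformly random $n\times n$ orthogonal matrix $Q$ and a uniformly random partition of $[p]$ into folds $J_1,\dots,J_F$.

(a) For each fold $f$, obtain $\hat V_k$ and $\hat C_k$ by running Algorithm 1 on the rows outside $J_f$.

(b) Let $Y_{J_f}$ contain the rows in $J_f$. Regress each row of $Y_{J_f}\hat V_k^{-1/2}Q$ on $Q^{\mathsf T}\hat V_k^{-1/2}\hat C_k$ by least squares. Let $\mathcal L_f(k)$ be $|\hat V_k|^{1/n}$ times the sum of all squared leave-one-out prediction errors of these regressions.

(c) Let $\hat K$ minimize $\sum_f\mathcal L_f(k)$ over $0\le k\le K_{\max}$.

The folds may be balanced or may come from independent uniform labels. In either case each has at least $p/(2F)$ elements with probability tending to one.

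## 5 Theoretical guarantees

### 5.1 Assumptions

Throughout, $b$ and $K$ stay bounded as $n,p\to\infty$, and $c>2$ is a constant.

**Assumption 1.** For all $g\in[p]$ and $j\in[b]$:

(a) $V_g\succeq c^{-1}I_n$, $|v_{g,j}|\le c$, $M\succeq c^{-1}I_b$, $\|B_j\|\le c$, and $\mathbb E\exp(x^{\mathsf T}E_{g*})\le\exp(c\|x\|^2)$ for all $x\in\mathbb R^n$.

(b) $c^{-1}I_K\preceq\Psi_n\preceq cI_K$, and $\|\hat\Psi_n-\Psi_n\|=O_P(d_{n,p})$ for a non-random sequence $d_{n,p}\to0$.

(c) $L_{g*}^{\mathsf T}\Psi_nL_{g*}\le c$.

**Assumption 2.** $\alpha\in[c^{-1},1-c^{-1}]$, and every covariance estimate computed by Algorithm 1 lies in $V(\Theta_*)$, where

$$\Theta_*=\{\theta\in\Theta:\ \|\theta\|\le2bc,\ V(\theta)\succ(2c)^{-1}I_n\}.$$

All of these are hypotheses of Theorem 1 in [5].

### 5.2 Properties of $K^{(\mathrm o)}$ and $\hat K$

**Theorem 1.** *Let Assumptions 1 and 2 hold. Suppose the rows of $E$ are independent, $n/p\to0$, $F\in[2,c]$ and $\eta\in[c^{-1},1-c^{-1}]$. Put*

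$$a_{n,p}=\max\{(n/p)^{1/2},\ n^{-1},\ d_{n,p}\}.$$

*For every $\epsilon>0$ there is a constant $m_\epsilon>0$, independent of $n$ and $p$, with the following property. If $s\in\{0,\dots,K\}$ satisfies*

$$\gamma_{s+1}+m_\epsilon a_{n,p}\ \le\ \delta^2\ \le\ \gamma_s-m_\epsilon a_{n,p}\tag{3}$$

*for all large $n,p$, then $\liminf_{n,p\to\infty}\mathbb P\{\hat K=K^{(\mathrm o)}=s\}\ge1-\epsilon$.*

*Remark 1.* This contains Theorem 1 of [5]. That statement has $n^{-1/2}$ in place of $n^{-1}$ in $a_{n,p}$. It also requires the fixed gap $\gamma_{s+1}+c^{-1}\le\delta^2$, which eventually implies the left half of (3) because $a_{n,p}\to0$. Its further assumption that each $\gamma_r$ is either bounded or divergent is not needed.

*Remark 2.* The proof shows that, with the stated probability, $s$ is the unique minimizer of $\mathcal R$ and of each $\mathcal L_f$ separately.

## 6 Discussion

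The proof explains why strong factors do not shadow weak ones. In any direction, the sampling error in the signal is small relative to one plus the signal in that direction (Lemma S1(b)). Projecting out a strong factor therefore removes its error as well.

The proof also shows that the distribution of $Q$ matters only at $k=s$. At other ranks, uneven leverage scores can only increase the lower bound for the loss.

---

# Supplementary material

## S1 Notation for the proof

Fix $\epsilon>0$ and take $n,p$ large. The constant $\kappa$ may change from line to line. It and the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\epsilon$ and the assumptions, never on $n$, $p$, $k$ or $m_\epsilon$. Write

$$\rho=(n/p)^{1/2},\qquad a=a_{n,p},\qquad \mu_r=\gamma_r/\delta^2,\qquad t_k=\sum_{r>k}\mu_r .$$

Until the last step I use (3) only through its consequence $s+t_s\le K$.

The letter $J$ denotes $[p]$, a fold, or the complement of a fold, and $p_J$ is its size. Put

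$$S_J=p_J^{-1}Y_J^{\mathsf T}Y_J,\qquad N_J=p_J^{-1}E_J^{\mathsf T}E_J,\qquad G=p^{-1}CL^{\mathsf T}LC^{\mathsf T}.$$

Let $\mathcal V$ be the set of matrices $V(\theta)$, $\theta\in\mathbb R^b$, with spectrum in $[c_0^{-1},c_0]$. Choose the constant $c_0$ so that $\mathcal V$ contains every element of $V(\Theta_*)$, together with its rescaling to determinant $|\bar V|$. Note that $\bar V\in V(\Theta_*)$. For $W\in\mathcal V$, write

$$X^W=W^{-1/2}XW^{-1/2},\qquad e(W)=\|W-\bar V\|\le c_0 .$$

Then

$$\{1+c_0e(W)\}^{-1}\bar V\preceq W\preceq\{1+c_0e(W)\}\bar V.\tag{S1}$$

Ky Fan's principle says that the rank-$k$ projections $P$ maximizing $\operatorname{Tr}(PX)$, for symmetric $X$, are those onto the span of $k$ leading eigenvectors. The objective in Step (b)(i) of Algorithm 1 equals $\operatorname{Tr}(PS^{\hat V})$, where $P=\hat V^{-1/2}(H\hat V^{-1}H)^\dagger\hat V^{-1/2}$ is the projection onto $\hat V^{-1/2}\operatorname{im}(H)$. So, as noted in [5], this step computes the principal components of $S^{\hat V}$.

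For a run of Algorithm 1 with input $S$, define

$$W_k=\frac{\delta^2\hat V_k}{|\hat V_k|^{1/n}},\qquad e_k=e(W_k),\qquad \beta_k=\operatorname{Tr}(P_k^\perp G^{W_k}),$$

where $P_k$ projects onto $\operatorname{im}(W_k^{-1/2}\hat C_k)$. Both criteria are unchanged when $W_k$ replaces $\hat V_k$. Since $\hat V$ is not updated after the last Step (i) of a stage, $P_k$ maximizes $\operatorname{Tr}(PS^{W_k})$ over projections of rank $k$.

## S2 Bounds on the data

**Lemma S1.** *There is an event, determined by the data and the folds and of probability at least $1-\epsilon/2$, on which the following hold for every $J$.*

(a) *$\|N_J-\bar V\|\lesssim\rho$, and $|\operatorname{Tr}\{(N_J-\bar V)\bar V^{-1}B_j\bar V^{-1}\}|\lesssim n^{1/2}\rho$ for all $j\in[b]$.*

(b) *$|\operatorname{Tr}\{T(S_J-G-N_J)\}|\lesssim\rho\{\operatorname{Tr}(TG)+\|T\|\}$ for all $T\succeq0$.*

(c) *For all $W\in\mathcal V$ and $r\in[n]$, $\Lambda_r(G^W)$ is within a factor $1+\kappa\{a+e(W)\}$ of $\mu_r$.*

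*Proof.* There are boundedly many sets $J$, so it suffices to prove each bound with an $O_P(1)$ factor that does not depend on $T$ or $W$. Condition on the fold sizes, which may be assumed to be at least $p/(2F)$. For fixed vectors $z_g$, the variance formula for sampling without replacement gives

$$\mathbb E\Big\|p_J^{-1}\sum_{g\in J}z_g-p^{-1}\sum_{g=1}^pz_g\Big\|^2\le\frac1{p_Jp}\sum_{g=1}^p\|z_g\|^2.\tag{S2}$$

(a) Let $V_J=p_J^{-1}\sum_{g\in J}V_g$. Taking $z_g=v_g$ gives $\|V_J-\bar V\|=O_P(p^{-1/2})$. As $np^{-1/2}=n^{1/2}\rho$, it remains to prove both bounds for $N_J-V_J$, given $J$.

Bernstein's inequality on a $1/4$-net of the sphere [10, Lemmas 5.2, 5.4, 5.14 and Corollary 5.17] gives the standard bound for independent sub-Gaussian rows,

$$\mathbb P(\|N_J-V_J\|>x\mid J)\le2\cdot9^n\exp\{-p_J\min(x,x^2)/\kappa\}.$$

Hence $\|N_J-V_J\|=O_P(\rho)$. The trace is an average of $p_J$ independent centered variables, each with variance $\lesssim\mathbb E\|E_{g*}\|^4\lesssim n^2$. It is therefore $O_P(np^{-1/2})$.

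(b) Put $A=p^{-1}L^{\mathsf T}L+n^{-1}I_K$ and $u_g=A^{-1/2}L_{g*}$. Then $\|u_g\|^2\le c^2n$ and $\sum_g\|u_g\|^2\le Kp$. For $z_g=\operatorname{vec}(u_gu_g^{\mathsf T})$, the right side of (S2) is $O(\rho^2)$, so

$$\pm(p_J^{-1}L_J^{\mathsf T}L_J-p^{-1}L^{\mathsf T}L)\preceq O_P(\rho)A .$$

Assumption 1 gives $n^{-1}\|C\|_F^2=O_P(1)$. Thus $G_J=p_J^{-1}CL_J^{\mathsf T}L_JC^{\mathsf T}$ satisfies

$$|\operatorname{Tr}\{T(G_J-G)\}|\le O_P(\rho)\operatorname{Tr}(TCAC^{\mathsf T})\le O_P(\rho)\{\operatorname{Tr}(TG)+\|T\|\}.$$

Let $\Pi$ project onto $\operatorname{im}(L_J)$. Then $\mathbb E(\|\Pi E_J\|_F^2\mid J)=\sum_{g\in J}\Pi_{gg}\operatorname{Tr}(V_g)\lesssim n$. By Cauchy–Schwarz,

$$\begin{aligned}|\operatorname{Tr}\{T(S_J-G_J-N_J)\}|&=2p_J^{-1}|\operatorname{Tr}(TCL_J^{\mathsf T}\Pi E_J)|\\&\le2\{\operatorname{Tr}(TG_J)\|T\|\}^{1/2}p_J^{-1/2}\|\Pi E_J\|_F\\&\le O_P(\rho)\{\operatorname{Tr}(TG_J)+\|T\|\}.\end{aligned}$$

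The last two displays give (b).

(c) The non-zero eigenvalues of $G^{\bar V}$ are those of $\delta^{-2}np^{-1}L\hat\Psi_nL^{\mathsf T}$, and $\pm(\hat\Psi_n-\Psi_n)\preceq O_P(d_{n,p})\Psi_n$. Monotonicity of eigenvalues proves the claim for $W=\bar V$. The general case follows from (S1), because $\Lambda_r(G^W)=\Lambda_r(G^{1/2}W^{-1}G^{1/2})$. ∎

**The rest of the proof takes place on this event.** Taking $T$ of rank one in (b), and using (a), gives

$$(1-\kappa\rho)(G+\bar V)\preceq S_J\preceq(1+\kappa\rho)(G+\bar V).\tag{S3}$$

Part (a) also gives, for all $W\in\mathcal V$,

$$\|\bar V^W-I_n\|+\|N_J^W-I_n\|\lesssim\rho+e(W).\tag{S4}$$

Finally, let $P$ be any projection of rank $k$, and let $\beta=\operatorname{Tr}(P^\perp G^W)$. Part (b) with $T=W^{-1/2}P^\perp W^{-1/2}$, together with (S4), gives

$$\operatorname{Tr}(P^\perp S_J^W)=\operatorname{Tr}(N_J^W)-k+\beta+O\big[\rho\beta+(k+1)\{\rho+e(W)\}\big].\tag{S5}$$

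## S3 Estimating $\bar V$

Call $R\in\mathbb R^{n\times(n-l)}$ *admissible* if it has orthonormal columns and

$$\|R^{\mathsf T}V(u)R\|_F^2\ge c^{-2}n\|u\|^2\qquad\text{for all }u\in\mathbb R^b.$$

The matrix $I_n$ is admissible. So is every $R$ used in Step (b)(iii), since the left side then equals $nu^{\mathsf T}\hat Mu$.

**Lemma S2.** *Let $R\in\mathbb R^{n\times(n-l)}$ be admissible, let $N$ be $\bar V$ or some $N_J$, and let $W\in\mathcal V$ and $e=e(W)$. Then*

$$\ell_R(W;N)-\ell_R(\bar V;N)=\Gamma+O\{\rho(n^{1/2}+l)e\},\qquad\text{where }\Gamma\asymp ne^2 .$$

*Proof.* Write $D=W-\bar V=V(u)$. Then

$$c^{-2}n\|u\|^2\le\|R^{\mathsf T}DR\|_F^2\le ne^2\le bc^2n\|u\|^2,$$

so these quantities are all comparable. Put $\Omega=\Omega_R(W)$ and $\bar\Omega=\Omega_R(\bar V)$. Let $x_i\in[c_0^{-2},c_0^2]$ be the eigenvalues of $(R^{\mathsf T}\bar VR)^{-1/2}R^{\mathsf T}WR(R^{\mathsf T}\bar VR)^{-1/2}$. The difference to be estimated is

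$$\sum_i(\log x_i+x_i^{-1}-1)+\operatorname{Tr}\{(N-\bar V)(\Omega-\bar\Omega)\}.$$

The sum is $\asymp\sum_i(x_i-1)^2\asymp\|R^{\mathsf T}DR\|_F^2\asymp ne^2$. The resolvent identity gives

$$\Omega-\bar\Omega=-\bar V^{-1}D\bar V^{-1}+(\bar V^{-1}D\bar V^{-1}-\bar\Omega D\bar\Omega)+\bar\Omega D\Omega D\bar\Omega .$$

The matrix $\bar V^{-1}-\bar\Omega$ annihilates $\bar VR$, so it has rank at most $l$. The middle term therefore has rank at most $2l$ and norm $O(e)$. By Lemma S1(a), the three terms contribute $O(n^{1/2}\rho e)$, $O(l\rho e)$ and $O(n\rho e^2)$ to the trace. The last is absorbed into $\Gamma$, since $\rho\to0$. ∎

**Lemma S3.** *For Algorithm 1 run on any $S_J$, and for every $k$,*

$$e_k\lesssim p^{-1/2}+(1+t_k+k\rho)/n .$$

*In particular, $e_s\lesssim a$ and $ne_s^2\lesssim a$.*

*Proof.* Suppose $\hat V_k$ was computed at stage $l\le k$, using the admissible matrix $R$. Step (a) counts as stage $0$, with $R=I_n$. At stages up to $K$ the projection $H$ has bounded rank, so $\|\hat M-M\|\lesssim n^{-1}$ and Step (ii) never jumps. Hence $l\ge\min(k,K)$, and $t_l=t_k$.

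Let $U\in\mathcal V$ be the covariance estimate from which Step (i) produced $R$, taking $U=\bar V$ if $l=0$. For a unit vector $x\in\operatorname{im}(R)$, the vector $U^{1/2}x$ is orthogonal to $l$ leading eigenvectors of $S_J^U$. By (S3) and Lemma S1(c),

$$x^{\mathsf T}Gx\le2x^{\mathsf T}S_Jx\le2c_0\Lambda_{l+1}(S_J^U)\lesssim1+\mu_{l+1}\le1+t_k .$$

As $G$ has rank at most $K$, it follows that $\operatorname{Tr}(R^{\mathsf T}GR)\lesssim1+t_k$.

Let $e=e(\hat V_k)$ and $X=\Omega_R(\hat V_k)-\Omega_R(\bar V)$. The positive and negative parts of $X$ are both $\preceq\kappa eRR^{\mathsf T}$. Applying Lemma S1(b) to each gives

$$|\operatorname{Tr}\{X(S_J-N_J)\}|\lesssim(1+t_k)e.$$

Since $\hat V_k$ is a minimizer and $\bar V$ is feasible, Lemma S2 now yields

$$0\ge\ell_R(\hat V_k;S_J)-\ell_R(\bar V;S_J)\ge\kappa^{-1}ne^2-\kappa\{\rho(n^{1/2}+k)+1+t_k\}e .$$

This is the claimed bound for $e$. By (S1), $|\hat V_k|^{1/n}=\delta^2+O(e)$, so $e_k\lesssim e$. ∎

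## S4 Properties of the Oracle rank and its estimator

Let $\Phi$ be either of the following normalized criteria. Each comes with a matrix $N$ and a run of Algorithm 1.

| Criterion $\Phi$ | Matrix $N$ | Rows used by Algorithm 1 |
|---|---|---|
| $\mathcal R/(p\delta^2)$ | $\bar V$ | $[p]$ |
| $\mathcal L_f/(p_{J_f}\delta^2)$ | $N_{J_f}$ | $[p]\setminus J_f$ |

**Lemma S4.** *For all $k$, $\beta_k\ge t_k/\{1+\kappa(a+e_k)\}$. Moreover, $\beta_s\le t_s+\kappa a$.*

*Proof.* Ky Fan's principle gives $\beta_k\ge\sum_{r>k}\Lambda_r(G^{W_k})$, so the first claim follows from Lemma S1(c).

Let $P_*$ project onto $s$ leading eigenvectors of $G^{W_s}$. Lemmas S1(c) and S3 give $\beta_*:=\operatorname{Tr}(P_*^\perp G^{W_s})\le t_s+\kappa a$. If $S$ is the input of the run, optimality of $P_s$ gives

$$\operatorname{Tr}(P_s^\perp S^{W_s})\le\operatorname{Tr}(P_*^\perp S^{W_s}).$$

Applying (S5) to both sides yields $(1-\kappa\rho)\beta_s\le(1+\kappa\rho)\beta_*+\kappa a$. Since $t_s\le K$, the second claim follows. ∎

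**Lemma S5.** *Outside a further event of probability at most $\epsilon/2$, each criterion satisfies*

$$\Phi(k)\ge\operatorname{Tr}(N^{W_k})+k+(1-\kappa\rho)\beta_k-\kappa(k+1)(\rho+e_k)\tag{S6}$$

*for every $k$ in its range, and*

$$\Phi(s)\le\operatorname{Tr}(N^{W_s})+s+\beta_s+\kappa a .\tag{S7}$$

*Proof.* Write $W=W_k$ and $P=P_k$.

*The Oracle criterion.* Since $\hat L_k\hat C_k^{\mathsf T}W^{-1/2}=YW^{-1/2}P$,

$$(LC^{\mathsf T}-\hat L_k\hat C_k^{\mathsf T})W^{-1/2}=LC^{\mathsf T}W^{-1/2}P^\perp-EW^{-1/2}P .$$

The two terms are orthogonal, so

$$\Phi(k)=\operatorname{Tr}(\bar V^W)+\beta_k+\operatorname{Tr}(PN_{[p]}^W).$$

By (S4), the last term is $k+O\{k(\rho+e_k)\}$. This proves both bounds.

*The cross validation criterion.* Let $S=S_{J_f}$, let $q_1,\dots,q_n$ be the columns of $Q$, and put $h_i=q_i^{\mathsf T}Pq_i$ and $r_i=P^\perp q_i$. Then

$$\sum_ih_i=k,\qquad \|r_i\|^2=1-h_i,\qquad \sum_ir_ir_i^{\mathsf T}=P^\perp .$$

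Since $K_{\max}<n$, every $h_i$ is almost surely less than one. The regressions have hat matrix $Q^{\mathsf T}PQ$, and the $i$th leave-one-out error is the $i$th ordinary residual divided by $1-h_i$ [6]. With $w_i=(1-h_i)^{-2}-1\ge0$, it follows that

$$\Phi(k)=\sum_i\frac{r_i^{\mathsf T}S^Wr_i}{(1-h_i)^2}=\operatorname{Tr}(P^\perp S^W)+Z,\qquad Z=\sum_iw_i\,r_i^{\mathsf T}S^Wr_i .$$

The weights satisfy the identity

$$\sum_iw_i\|r_i\|^2=2k+\sum_i\frac{h_i^2}{1-h_i}.\tag{S8}$$

Hence $Z\ge2k\Lambda_n(S^W)\ge2k-\kappa k(\rho+e_k)$, by (S3) and (S4). Adding (S5) proves (S6).

Now take $k=s$. If $q$ is uniform on the unit sphere and $X$ is symmetric, then

$$\mathbb E(q^{\mathsf T}Pq\cdot q^{\mathsf T}Xq)=\frac{\operatorname{Tr}(P)\operatorname{Tr}(X)+2\operatorname{Tr}(PX)}{n(n+2)}.$$

Use this with $X=P+P^\perp G^WP^\perp$, conditionally on the data and the folds. It shows that

$$\xi=\sum_ih_i\,(h_i+r_i^{\mathsf T}G^Wr_i)$$

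has conditional mean $s(s+\beta_s+2)/(n+2)$, which is $O(n^{-1})$ by Lemma S4. By Markov's inequality, $\xi\lesssim n^{-1}$ for all folds, outside an event of probability $\epsilon/2$.

When this bound holds, $h_i\le1/2$ and so $w_i\le6h_i$. Also, $S^W\preceq2G^W+(1+\kappa a)I_n$ by (S3), (S4) and Lemma S3. Therefore (S8) gives

$$Z\le12\xi+(1+\kappa a)(2s+2\xi)\le2s+O(a).$$

Adding (S5) proves (S7). ∎

*Proof of Theorem 1.* Work on the event of probability at least $1-\epsilon$ on which Lemmas S1 and S5 hold. For large $n$ we have $s\le K\le K_{\max}$. It suffices to show that each criterion satisfies $\Phi(k)>\Phi(s)$ for all $k\ne s$.

Put $\Phi_0=\operatorname{Tr}(N^{\bar V})$, which does not depend on $k$. Since $|W_k|=|\bar V|$, Lemma S2 with $R=I_n$ gives

$$\operatorname{Tr}(N^{W_k})-\Phi_0=\Gamma+O(\rho n^{1/2}e_k),\qquad \Gamma\asymp ne_k^2 .$$

Completing the square shows that this is at least $-\kappa\rho^2$ for every $k$. By Lemma S3, it is at most $\kappa a$ for $k=s$. Lemmas S4 and S5 therefore give

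$$\Phi(s)-\Phi_0\le s+t_s+\kappa a\le K+1,\tag{S9}$$

$$\Phi(k)-\Phi_0\ge k+\frac{t_k}{1+\kappa(a+e_k)}-\kappa(k+1)(a+e_k).\tag{S10}$$

If $t_k>0$, then $k<K$. As $e_k\le c_0$, the right side of (S10) is then at least $t_k/\kappa-\kappa$. By (S9), there is thus a constant $\tau$ such that $\Phi(k)>\Phi(s)$ whenever $t_k>\tau$.

Now let $t_k\le\tau$ and $k\ne s$. Lemma S3 gives $e_k\lesssim a$, so (S9) and (S10) imply

$$\Phi(k)-\Phi(s)\ge(k+t_k)-(s+t_s)-\kappa(k+1)a .$$

The difference $(k+t_k)-(s+t_s)$ equals $\sum_{k<r\le s}(\mu_r-1)$ if $k<s$, and $\sum_{s<r\le k}(1-\mu_r)$ if $k>s$. By (3), every summand is at least $m_\epsilon a/\delta^2\ge m_\epsilon a/c_0$. Since $k+1\le(K+2)|k-s|$,

$$\Phi(k)-\Phi(s)\ge|k-s|\,a\,\{m_\epsilon/c_0-\kappa(K+2)\}.$$

This is positive once $m_\epsilon$ is a large enough constant. ∎
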